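# INVARIANT NON-QUASI-NEWTON UPDATES FOR NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a variable metric update can be globally convergent on nonconvex functions, and also superlinearly convergent, without referring to a fixed norm. The update may use only the current matrix and the data of the last step. It must be invariant under affine changes of the variables and scaling of the objective. We first show that no dimension-independent formula in the BFGS-type class of Yuan and Byrd has both properties, however it uses function values, damping or skipping. The counterexamples have Wolfe steps, unbounded iterates, and a dimension that depends on the formula. We then show that one additional scalar factor removes the obstruction. For every function that is bounded below and has a Lipschitz gradient, the new method finds a gradient of norm at most $\epsilon$ in $O(\epsilon^{-2-12/(p-8)})$ iterations, where $p>12$ is a free parameter. If the iterates converge to a point near which the Hessian is positive definite and Lipschitz, and the unit step is tried first, the convergence is Q-superlinear.

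## 1. Introduction

We consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is smooth but need not be convex. A variable metric method keeps a positive definite matrix $B_k$, with inverse $H_k$, and s... the iterates by

$$x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kH_kg_k,\qquad g_k=\nabla f(x_k). \tag{1.2}$$

We write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$. A step is *admissible* if it satisfies the Wolfe conditions

$$f_{k+1}\le f_k+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k, \tag{1.3}$$

where $0<c_1<1/2$ and $c_1<c_2<1$. Many updates have the form

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{s_k^Tz_k}. \tag{1.4}$$

The choice $z_k=y_k$ gives the BFGS formula, which satisfies the quasi-Newton equation $B_{k+1}s_k=y_k$. Yuan and Byrd (1995) replaced this equation by $s_k^TB_{k+1}s_k=\rho_k$, where $\rho_k$ is a curvature estimate such as

$$\rho_k=4s_k^Tg_{k+1}+2s_k^Tg_k-6(f_{k+1}-f_k). \tag{1.5}$$

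Their formula (2.27) is (1.4) with $z_k$ a linear combination of $y_k$ and $B_ks_k$. With arbitrary coefficients, this class also contains the updates of Biggs (1971) and Yuan (1991), the damped update of Powell (1978), and the skipped update $z_k=B_ks_k$. For two members of the class, Yuan and Byrd extended the convergence theorem of Powell (1976) for convex functions.

Without convexity the BFGS method can fail. Examples are due to Powell (1984), Dai (2002, 2013) and Mascarenhas (2004), and Diao (2026) treats all Wolfe constants and a class of methods that generate conjugate directions. These examples leave open whether a suitable violation of the quasi-Newton equation restores convergence.

The standard remedies, due to Li and Fukushima (2001a, 2001b), add a multiple of $s_k$ to $y_k$, or skip the update when $s_k^Ty_k/\|s_k\|^2$ is small. Both refer to a fixed norm, so they lose the affine invariance of the BFGS formula. One could store $B_1$ and use its norm, but then the initial scaling is never forgotten. The invariant convergence theory known to us, for example that of Jin and Mokhtari (2025), assumes convexity.

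We call an update *invariant* if it uses only $B_k$, $\alpha_k$, $g_k$, $g_{k+1}$ and $f_k-f_{k+1}$, and commutes with affine changes of the variables and with positive scaling of $f$. We call it *globally convergent* if every run with admissible steps terminates at a stationary point or satisfies

$$\liminf_{k\to\infty}\|g_k\|=0, \tag{1.6}$$

for every $n$ and every $f$ that is bounded below and has a Lipschitz gradient. The trivial update $B_{k+1}=B_k$ has both properties. The question is whether they are compatible with superlinear convergence.

Section 2 describes the invariant rank-two formulae. In Section 3 we prove that the answer is negative for all dimension-independent formulae of the Yuan–Byrd class. In Sections 4 and 5 we prove that it is positive when the right-hand side of (1.4) may be multiplied by a scalar. To our knowledge, this gives the first invariant update that is globally convergent without convexity and superlinearly convergent at nondegenerate minimizers.

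## 2. Invariant Update Formulae

When discussing one step we omit the index $k$ and write $+$ for $k+1$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_H=(v^THv)^{1/2}$. Put

$$T=g^THg,\qquad a=\frac{g^THg_+}{T},\qquad r=\frac{\|g_+\|_H}{\|g\|_H},\qquad \Delta=\frac{f-f_+}{T}. \tag{2.1}$$

We call $(\alpha,a,r,\Delta)$ the *type* of the step. It is a complete set of invariants, because after reduction to $B=I$ and $T=1$ the numbers $a,r$ determine $g,g_+$ up to an orthogonal transformation. The step is admissible exactly when $\Delta\ge c_1\alpha$ and $a\le c_2$.

An *invariant rank-two formula* is a rule

$$B_+=B+\frac1T\left[\kappa_1gg^T+\kappa_2(gg_+^T+g_+g^T)+\kappa_3g_+g_+^T\right] \tag{2.2}$$

that preserves positive definiteness, where the $\kappa_i$ are functions of the type alone. They do not depend on $n$, and they need not be continuous. Since $Bs=-\alpha g$, this is the three-parameter family (2.1) of Yuan and Byrd with an arbitrary invariant choice of parameters. The formula is *of BFGS type* if it has the form (1.4) with $z\in\mathrm{span}\{y,Bs\}$.

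We need two kinds of steps. In a *collinear* step, $g_+=ag$ with $a\ne0$. Then, for a number $m>0$ determined by the type,

$$B_+=B+(m-1)\frac{gg^T}{T},\qquad H_+g_+=\frac am Hg,\qquad T_+=\frac{a^2}{m}T. \tag{2.3}$$

In an *exact unit* step, $\alpha=1$ and $a=0$. Write $g_+=rw$, so that $w^THg=0$ and $w^THw=T$. For numbers $m>0$, $\mu>0$ and $\nu$ determined by the type, (2.2) becomes

$$B_+=B+\frac1T\left[-gg^T-ww^T+\frac{(mg+\nu w)(mg+\nu w)^T}{m}+\mu ww^T\right]. \tag{2.4}$$

Inverting a $2\times2$ matrix gives, with $\tilde w=w-\nu g/m$,

$$H_+=H+\frac1TH\left[-gg^T-ww^T+\frac{gg^T}{m}+\frac{\tilde w\tilde w^T}{\mu}\right]H, \tag{2.5}$$

and hence $H_+g_+=(r/\mu)H\tilde w$ and $T_+=r^2T/\mu$. We shall use the condition

$$T_+>T\quad\text{for at least one admissible type of exact unit step.} \tag{2.6}$$

Every formula of BFGS type satisfies (2.6). Indeed, the inverse of (1.4) is

$$H_+=\left(I-\frac{sz^T}{s^Tz}\right)H\left(I-\frac{zs^T}{s^Tz}\right)+\frac{ss^T}{s^Tz},$$

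so $s^Tg_+=0$ implies $T_+=r^2T$. We may therefore take the type $(1,0,2,1/2)$.

A run *prefers unit steps* if $\alpha_k=1$ whenever this value is admissible. A formula is *superlinear on $x^2/2$* if every such run on this function of one variable terminates or satisfies $|x_k|^{1/k}\to0$.

**Lemma 2.1.** *Let an invariant rank-two formula be superlinear on $x^2/2$. Then there are admissible collinear types $U$ and $D$, both with $0<|a|<1$, such that $m_U>1>m_D$. Moreover $a_D>0$, and $a_U<0$ only if $\alpha_U=1$.*

*Proof.* On $x^2/2$ we have $x_+=ax$ with $a=1-\alpha/B$, and the step is admissible when $2c_1-1\le a\le c_2$. Take $\alpha=1$ if it is admissible, and otherwise take the step with $a=c_2$.

Start from $B_1>1$. Until a step with $m<1$ has been completed, $B_k\ge B_1$, and so $a_k\ge\min\{c_2,1-1/B_1\}>0$. Superlinear convergence forces such a step to occur. Let $D$ be the type of the first one.

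Start instead from $B_1<1$. Until a step with $m>1$ has been completed, either $a_k=c_2$, or $\alpha_k=1$ and $a_k\le1-1/B_1<0$. Again such a step must occur, and the first one gives $U$. ∎

As in the earlier counterexamples, we construct the iterates first and the function afterwards.

**Lemma 2.2.** *Let $\|x_i-x_k\|\ge h>0$ for $i\ne k$, and let $f_k$ and $g_k$ be bounded. Then there is a $C^\infty$ function, bounded together with each of its derivatives, with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.*

*Proof.* Let $\chi$ be smooth, equal to one near the origin, and supported in the ball of radius $1/3$. Take

$$f(x)=\sum_k\chi\big((x-x_k)/h\big)\,[f_k+g_k^T(x-x_k)].$$

The terms have disjoint supports. ∎

The next statement shows why the quasi-Newton equation has to be violated. Its mechanism is that of Powell (1984), Dai (2002) and Diao (2026), and we include it only for completeness.

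**Proposition 2.3.** *Suppose that a positive definite update makes $B_+s$ a multiple of $y$ whenever $g_+^Ts=0$ and $f-f_+=-g^Ts/2$. Then (1.6) fails for some admissible run on a function of two variables of the kind in Lemma 2.2.*

*Proof.* Let $t_k=(-1/2)^k$, $g_k=(-1)^k(1,t_k)^T$, $s_k=(t_{k+1},-1)^T$ and $f_k=3\cdot2^{-k-1}$. Then

$$g_{k+1}^Ts_k=0,\qquad s_{k+1}^Ty_k=0,\qquad g_k^Ts_k=-2(f_k-f_{k+1})<0.$$

Choose $B_1$ with $B_1s_1=-g_1$. The hypothesis makes $-H_{k+1}g_{k+1}$ orthogonal to $y_k$, so it is a positive multiple of $s_{k+1}$. Lemma 2.2 applies with $h=1$. ∎

On these data (1.5) gives $\rho_k=s_k^Ty_k$, so the proposition covers both algorithms of Yuan and Byrd. It says nothing about formulae that damp or skip such steps.

## 3. Non-Convergence Analyses

**Theorem 3.1.** *Let an invariant rank-two formula be superlinear on $x^2/2$. Assume that it is of BFGS type, or more generally that it satisfies (2.6). Then for every sufficiently large $n$ there are a function $f\in C^\infty(R^n)$, bounded together with each of its derivatives, and a run with $B_1=I$ and admissible steps, such that*

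$$\inf_k\|g_k\|>0. \tag{3.1}$$

*If, for some $B_1<1$ and some $B_1>1$, the runs on $x^2/2$ that prefer unit steps use only unit steps, then one can have $\alpha_k=1$ for all $k$.*

*Proof.* Let $E$ be a type given by (2.6), with parameters $r,m,\mu,\nu$, and let $U,D$ be given by Lemma 2.1. We use only these three types. Under the last hypothesis of the theorem, the proof of Lemma 2.1 gives $\alpha_U=\alpha_D=1$.

The plan is to make $B$ grow slowly in trace while $H$ grows faster in one direction. The first effect makes the reductions in $f$ summable, and the second keeps the iterates apart.

Let $e_1,e_2$ be the first two coordinate vectors. Take $x_1=0$, $B_1=I$, $g_1=e_1$ and $v=e_2$. Define

$$\sigma=v^THg,\qquad Y=\mathrm{Tr}(B)-\frac{\|g\|^2}{T},\qquad F=v^THv-\frac{\sigma^2}{T}.$$

Initially $\sigma=0$, $Y=n-1$ and $F=1$. By (2.3), a step of type $U$ leaves $Y$ and $F$ unchanged, multiplies $\|g\|^2/T$ by $m_U$, and divides $\sigma^2/T$ by $m_U$. The same holds for $D$ with $m_D$. For a step of type $E$ put $\zeta=v^THw$. Then (2.4) and (2.5) give

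$$Y_+=Y-\frac{\|w\|^2}{T}+\frac{\|mg+\nu w\|^2}{mT},\qquad \frac{\|g_+\|^2}{T_+}=\mu\frac{\|w\|^2}{T}, \tag{3.2}$$

$$F_+=F-\frac{\zeta^2}{T}+\frac{\sigma^2}{mT},\qquad \frac{\sigma_+^2}{T_+}=\frac{(\zeta-\nu\sigma/m)^2}{\mu T}, \tag{3.3}$$

where $\sigma_+=(r/\mu)(\zeta-\nu\sigma/m)$.

*(a) The order of the steps.* The three types multiply $T$ by constants $t_E>1$, $t_U<1$ and $t_D>0$. Choose a positive integer $K$ with $t_E^Kt_Ut_D\ge2$ and $t_E^3t_U^Kt_D\le1/4$. Then choose $j$ so large that, with $\ell=Kj$,

$$\min\left\{\frac{m\mu\,m_U^j}{8}-\frac{2\nu^2}{m},\ \frac{m_D^{-j}}{m\mu}\right\}\ge4\ell+10. \tag{3.4}$$

The run consists of blocks of two kinds, read from left to right:

$$W_1=E\,U^jE\,D^jE^\ell,\qquad W_2=E\,U^\ell E\,D^jE.$$

The block $W_1$ multiplies $T$ by at least $2$, and $W_2$ multiplies it by at most $1/4$. Each has at most $\ell+2$ steps of type $E$. At the start of a block we use $W_1$ if $TY/n\le1$, and $W_2$ otherwise.

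Below, $C$ and the constants in $O(\cdot)$ depend only on the three types, $K$ and $j$. We choose a number $\delta>0$ sufficiently small, and then $n$ sufficiently large.

*(b) The choice of $w$.* At a step of type $E$, take any $\zeta$ with

$$\delta\sqrt{TF}\le|\zeta|\le2\delta\sqrt{TF},\qquad \zeta\nu\sigma\le0. \tag{3.5}$$

The vector $\bar v=v-\sigma g/T$ is $H$-orthogonal to $g$, and $\|\bar v\|_H^2=F$. Any $H$-orthonormal basis $u_1,\dots,u_n$ satisfies $\sum u_iu_i^T=B$, and hence $\sum\|u_i\|^2=\mathrm{Tr}(B)$. By averaging and continuity, there is a vector $u$, $H$-orthogonal to $g$ and $\bar v$, with

$$\|u\|_H=1,\qquad \|u\|^2=\frac{Y-\|\bar v\|^2/F}{n-2}.$$

Put

$$w=(\zeta/F)\,\bar v+(T-\zeta^2/F)^{1/2}u. \tag{3.6}$$

Then $w^THg=0$, $w^THw=T$ and $v^THw=\zeta$, as required.

*(c) Estimates.* Let

$$C_0=\max\{2,\ 4\mu,\ 2(1+\nu^2/m)/\mu\}\cdot\max\{m_U^\ell,\ m_D^{-j}\}.$$

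We prove by induction that, before every step of type $E$,

$$\frac{\|g\|^2}{T}\le C_0\frac Yn,\qquad \frac{\sigma^2}{T}\le C_0F,\qquad Y\ge\frac n4,\qquad F\ge\frac14. \tag{3.7}$$

This holds initially. Suppose that it has held so far. Then

$$\frac{\|\bar v\|^2}{F}\le\frac2F+2\frac{\sigma^2}{TF}\frac{\|g\|^2}{T}\le C\frac Yn,$$

so (3.6) gives $\|w\|^2/T=(1+O(\delta)+O(1/n))Y/n$. In particular,

$$\frac{Y}{2n}\le\frac{\|w\|^2}{T}\le\frac{2Y}{n}. \tag{3.8}$$

It follows from (3.2) that

$$\Big(1-\frac2n\Big)Y\le Y_+\le\Big(1+\frac Cn\Big)Y,\qquad \frac{\mu Y_+}{4n}\le\frac{\|g_+\|^2}{T_+}\le\frac{4\mu Y_+}{n}. \tag{3.9}$$

By (3.3) and (3.5), both $\zeta^2/T$ and $\sigma^2/(mT)$ are at most $F_+$. Hence

$$F_+\ge(1-4\delta^2)F,\qquad \frac{\delta^2F}{\mu}\le\frac{\sigma_+^2}{T_+}\le\frac2\mu\Big(1+\frac{\nu^2}{m}\Big)F_+. \tag{3.10}$$

Allowing for the collinear steps that follow, we obtain the first two inequalities of (3.7) at the next step of type $E$.

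Now consider a completed block. At the end of its $U$ steps, (3.9) gives $\|g\|^2/T\ge\mu m_U^jY/(4n)$. We use the inequality $\|mg+\nu w\|^2\ge m^2\|g\|^2/2-\nu^2\|w\|^2$ with (3.2), (3.4) and (3.8). It shows that the next step multiplies $Y$ by at least $1+(4\ell+8)/n$. Each of the at most $\ell+1$ other steps of type $E$ multiplies $Y$ by at least $1-2/n$.

Similarly, by (3.3), (3.4) and (3.10), the two steps of type $E$ that enclose the $D$ steps together multiply $F$ by at least $(1-4\delta^2)^2+(4\ell+10)\delta^2$. Each of the at most $\ell$ others multiplies $F$ by at least $1-4\delta^2$. Thus, over a whole block,

$$1+\frac1n\le\frac{Y_{\rm end}}{Y_{\rm start}}\le1+\frac Cn\le1+\frac{\delta^2}{2},\qquad \frac{F_{\rm end}}{F_{\rm start}}\ge1+\delta^2. \tag{3.11}$$

Inside the current block we therefore have $Y\ge(1-2/n)^{\ell+2}(n-1)\ge n/4$ and $F\ge(1-4\delta^2)^{\ell+2}\ge1/4$. This completes the induction.

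*(d) Consequences.* By (3.11), $W_1$ multiplies $TY/n$ by at least $2$, and $W_2$ multiplies it by at most $1/2$. All the multipliers are bounded above and away from zero. The rule in (a) therefore keeps $TY/n$ between two positive constants.

By (3.9), $\|g_k\|$ also stays between two positive constants. By (3.11), $T_k$ tends to zero at a geometric rate, and

$$\sqrt{T_kF_k}\ge c\,\lambda^k \tag{3.12}$$

for some $c>0$ and $\lambda>1$ that do not depend on the choices made in (3.5).

*(e) Separation of the iterates.* Let step $k$ have type $E$. Suppose that it is followed by $i\ge0$ collinear steps and then by another step of type $E$. The point $x_{k+1}$ is known before $\zeta$ is chosen. By (2.3), the next $i+1$ points are

$$x_{k+1}-\xi_lH_{k+1}g_{k+1},\qquad l=1,\dots,i+1.$$

Here the $\xi_l$ are the partial sums of $\alpha,\alpha\varrho,\dots,\alpha\varrho^{i-1},\varrho^i$, where $\alpha$ is the collinear step-length and $\varrho$ is $a_U/m_U$ or $a_D/m_D$. For $i=0$ we simply have $\xi_1=1$.

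By Lemma 2.1, either $\varrho>0$, or $\alpha=1$ and $-1<\varrho<0$. In both cases the $\xi_l$ are distinct and nonzero. Only finitely many lists $(\xi_l)$ occur.

The $v$-coordinates of the new points are $v^Tx_{k+1}-\xi_l\sigma_{k+1}$. The values of $\zeta$ that put one of them within $h$ of one of $v^Tx_1,\dots,v^Tx_{k+1}$ form a set of measure at most $Ckh$. On the other hand, (3.5) allows an interval of length $\delta\sqrt{T_kF_k}$. By (3.12), a sufficiently small fixed $h\in(0,1)$ lets us avoid that set for every $k$.

Also $|\sigma_{k+1}|\ge(r/\mu)\delta\sqrt{T_kF_k}$, so the new points are at least $h$ apart from each other if $h$ is small enough. Since $\|x_2-x_1\|=1$, all the iterates are at least $h$ apart.

Finally put $f_k=\sum_{i\ge k}\Delta_iT_i$, which is finite by (d). Lemma 2.2 supplies $f$. Every step has the prescribed admissible type, and (3.1) holds by (d). ∎

## 4. An Algorithm and Its Global Convergence

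In Section 3 the formula cannot remember that earlier reductions of the gradient have been undone. We now store this information in the scale of $B$. A change in the shape of $B$ must be paid for by a reduction of the gradient or by an increase of scale. A large scale shows itself in the ratio $s^TBs/\rho$, and that ratio limits further changes of shape.

Let $\rho_k$ be an invariant curvature estimate with

$$0<\rho_k\le\omega\,s_k^Ty_k \tag{4.1}$$

for a constant $\omega$. One may take $\rho_k=s_k^Ty_k$, or the value (1.5) truncated to $[s_k^Ty_k/4,\,4s_k^Ty_k]$ as in Yuan and Byrd (1995). The damping below has the form introduced by Powell (1978), and scaling of the matrix goes back to Oren and Luenberger (1974). What is new is the rule linking the two.

**Algorithm 4.1.**

Step 1. Choose $x_1$, a positive definite $B_1$, and $p>12$. Set $k=1$. Stop if $g_1=0$.

Step 2. Take an admissible step (1.2). Stop if $g_{k+1}=0$.

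Step 3. With $\bar y=(\rho/s^Ty)\,y$, compute

$$\beta=\max\Big\{1,\frac{s^TBs}{\rho}\Big\},\qquad e=\frac{\|\beta\bar y-Bs\|_H}{\|s\|_B},\qquad \varepsilon=\min\Big\{e,\frac1\beta\Big\}. \tag{4.2}$$

Let $\theta=\varepsilon/e$, with $\theta=1$ if $e=0$, and let $z=\theta\beta\bar y+(1-\theta)Bs$.

Step 4. With $r=\|g_+\|_H/\|g\|_H$, set

$$\hat B=B-\frac{Bss^TB}{s^TBs}+\frac{zz^T}{s^Tz},\qquad \tau=\max\Big\{\frac1\beta,\ (1+\varepsilon)^pr\Big\},\qquad B_+=\tau\hat B. \tag{4.3}$$

Step 5. Increase $k$ by one and go to Step 2.

The numbers $\beta,e,\theta,r,\tau$ depend only on the type of the step, so the update is invariant. It is a scalar multiple of a formula of BFGS type, and it costs $O(n^2)$ operations.

**Lemma 4.2.** *We have $(1+\varepsilon)^{-2}B\preceq\hat B\preceq(1+\varepsilon)^2B$.*

*Proof.* We may assume that $B=I$ and, after scaling $s$ and $z$ by the same factor, that $\|s\|=1$. Then $m=s^Tz\ge1$ and $\|z-s\|=\varepsilon$. Write $z=ms+z_\perp$. The vector

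$$u=z/\sqrt m-s=(\sqrt m-1)s+z_\perp/\sqrt m$$

has norm at most $\varepsilon$. Now $\hat B=JJ^T$, where $J=I+us^T$ and $J^{-1}=I-us^T/\sqrt m$. Both matrices have norm at most $1+\varepsilon$. ∎

**Theorem 4.3.** *Let $f$ be bounded below, let $\nabla f$ have Lipschitz constant $L$, and assume (4.1). Then Algorithm 4.1 terminates at a stationary point or satisfies*

$$\min_{1\le i\le k}\|g_i\|\le C\,k^{-(p-8)/(2p-4)}\quad\text{for all }k. \tag{4.4}$$

*In either case $\|g_k\|\le\epsilon$ is reached within $O(\epsilon^{-2-12/(p-8)})$ iterations. For $B_1=I$ the constants depend only on $p,c_1,c_2,\omega,L$ and $f_1-\inf f$.*

*Proof.* By invariance assume $B_1=I$. We consider any $k$ for which $g_1,\dots,g_k$ are nonzero. Put

$$P_k=\prod_{i<k}(1+\varepsilon_i),\qquad S_k=\prod_{i<k}\tau_i,\qquad N_k=S_k^{1/2}\|g_k\|_{H_k}.$$

Lemma 4.2 gives

$$S_kP_k^{-2}I\preceq B_k\preceq S_kP_k^2I,\qquad N_{k+1}\le(1+\varepsilon_k)r_kN_k. \tag{4.5}$$

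Thus $N_k\ge\|g_k\|/P_k$ and $\prod_{i<k}r_i\ge\|g_k\|/(P_k^2\|g_1\|)$. By the definition of $\tau$,

$$S_k\ge P_k^{p-2}\|g_k\|/\|g_1\|.$$

Let $q=p-4$. Since $\rho_k\le\omega L\|s_k\|^2$, it follows from (4.5) that

$$\varepsilon_k\le\frac1{\beta_k}\le\frac{\omega L\|g_1\|}{P_k^q\|g_k\|}.$$

Also $\varepsilon_k\le1$, so $(1+\varepsilon_k)^q\le1+2^q\varepsilon_k$. Hence $P_{k+1}^q\le P_k^q+2^q\omega L\|g_1\|/\|g_k\|$. With $\gamma_k=\min_{i\le k}\|g_i\|$, summation gives

$$\mathrm{cond}(B_i)\le P_k^4\le C(k/\gamma_k)^{4/q},\qquad i\le k. \tag{4.6}$$

The second Wolfe condition implies $(1-c_2)|g^Ts|\le L\|s\|^2$. Together with the first, this gives the usual bound

$$f_k-f_{k+1}\ge\frac{c_1(1-c_2)}{L}\frac{(g_k^Ts_k)^2}{\|s_k\|^2}\ge\frac{c_1(1-c_2)}{L}\frac{\|g_k\|^2}{\mathrm{cond}(B_k)}. \tag{4.7}$$

Summing (4.7) and using (4.6), we find $k\gamma_k^2\le C(k/\gamma_k)^{4/q}$, which is (4.4). The statement on the constants follows from $\|g_1\|^2\le2L(f_1-\inf f)$. ∎

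## 5. Local Convergence Analyses

It remains to show that the safeguards eventually switch themselves off, whatever matrix the earlier iterations have produced. We assume that

$$\rho_k=s_k^Ty_k+O(\|s_k\|^3). \tag{5.1}$$

Where the Hessian is Lipschitz, Taylor's theorem gives (5.1) for both choices of $\rho_k$ mentioned after (4.1).

**Theorem 5.1.** *Assume the conditions of Theorem 4.3 and (5.1). Suppose that Algorithm 4.1 generates an infinite sequence converging to $x_*$, and that $\nabla^2f$ is Lipschitz near $x_*$ and positive definite at $x_*$. Then, for all large $k$, the unit step is admissible and*

$$B_{k+1}=\frac1{\beta_k}\left(B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}\right)+\frac{\bar y_k\bar y_k^T}{\rho_k}, \tag{5.2}$$

*where $\beta_k\to1$. If the run prefers unit steps, then $x_k\to x_*$ Q-superlinearly.*

Formula (5.2) satisfies the Yuan–Byrd condition $s_k^TB_{k+1}s_k=\rho_k$. For $\rho_k=s_k^Ty_k$ it is a restricted self-scaling BFGS update of the kind analysed for convex functions by Al-Baali (1998).

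*Proof.* Positive constants $c,C$ may now depend on the run.

*(a) The errors are summable.* Theorem 4.3 gives $\nabla f(x_*)=0$. Let $\phi_k=f_k-f(x_*)$. For large $k$, the quantities $\phi_k$, $\|g_k\|^2$ and $\|x_k-x_*\|^2$ agree up to constant factors. Since $\phi_k$ decreases, $\gamma_k^2\ge c\phi_k$. By (4.6) and (4.7),

$$\phi_k-\phi_{k+1}\ge c\,k^{-4/q}\phi_k^{1+2/q}.$$

Convexity of $t^{-2/q}$ gives $\phi_{k+1}^{-2/q}-\phi_k^{-2/q}\ge ck^{-4/q}$. Therefore $\|x_k-x_*\|=O(k^{-(p-8)/4})$, which is summable because $p>12$.

Change variables so that $\nabla^2f(x_*)=I$. Then $\bar y_k=G_ks_k$, where

$$G_k=\frac{\rho_k}{s_k^Ty_k}\int_0^1\nabla^2f(x_k+ts_k)\,dt.$$

By (5.1) there are an index $k_0$ and numbers $\eta_k\in[0,1]$ such that

$$(1+\eta_k)^{-1}I\preceq G_k\preceq(1+\eta_k)I\quad(k\ge k_0),\qquad \sum\eta_k<\infty. \tag{5.3}$$

*(b) An upper bound for $B_k$.* Put $\Lambda_{k_0}=\max\{1,\|B_{k_0}\|\}$ and $\Lambda_+=(1+\eta)^2\tau\Lambda$. We claim that

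$$B\preceq\Lambda I,\qquad \Lambda\ge1,\qquad \beta\le(1+\eta)\Lambda. \tag{5.4}$$

Assume the first two inequalities, and let $\Lambda'=(1+\eta)\Lambda$. Then $B\preceq\Lambda'G$, which gives the third. It follows that $\Lambda_+\ge1$.

The function $(x^Tz)^2/s^Tz$ is convex in $z$ where $s^Tz>0$. Hence

$$\hat B\preceq(1-\theta)B+\theta\tilde B,\qquad \tilde B=B-\frac{Bss^TB}{s^TBs}+\beta\frac{\bar y\bar y^T}{\rho}. \tag{5.5}$$

The first two terms of $\tilde B$ define the quadratic form $\min_t(x-ts)^TB(x-ts)$, which is monotone in $B$. Their sum is therefore at most $\Lambda'(G-\bar y\bar y^T/\rho)$. Since $\beta\le\Lambda'$, we get $\tilde B\preceq\Lambda'G$. Thus $\hat B\preceq\Lambda'G$ and $B_+\preceq\Lambda_+I$, which proves (5.4).

*(c) The condition numbers are bounded.* We apply the function $\Psi(X)=\mathrm{Tr}(X)-\log\det X$ of Byrd and Nocedal (1989) to $X=B/(4\Lambda)$. The factor $\tau$ cancels, since $X_+=\hat B/(4(1+\eta)^2\Lambda)$. Put

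$$b=\frac{s^TBs}{\rho}\le\beta,\qquad R=\frac{s^TBs}{\|s\|^2},\qquad V=\frac{\|Bs\|^2}{s^TBs}-R\ge0.$$

By (5.3), $|R-b|\le\eta\beta$ and $\|\bar y\|^2/\rho\le1+\eta$. Using (5.5) and $\beta\le2\Lambda$, we obtain

$$\mathrm{Tr}(X_+)-\mathrm{Tr}(X)\le\theta\,\frac{\beta-b+2\eta\beta-V}{4\Lambda}\le\frac\theta2\Big(1-\frac b\beta\Big)-\frac{\theta V}{4\Lambda}+\eta.$$

Moreover,

$$\log\frac{\det\hat B}{\det B}=\log\Big(1-\theta+\theta\frac\beta b\Big)\ge\theta\log\frac\beta b\ge\theta\Big(1-\frac b\beta\Big).$$

Consequently,

$$\Psi(X_+)\le\Psi(X)-\theta\left[\frac12\Big(1-\frac b\beta\Big)+\frac{V}{4\Lambda}\right]+(2n+1)\eta. \tag{5.6}$$

Since $\Psi\ge n$, the values $\Psi(X_k)$ are bounded and the subtracted terms are summable. In particular,

$$c\Lambda I\preceq B\preceq\Lambda I. \tag{5.7}$$

Now write $\beta\bar y-Bs=\beta(\bar y-s)+(\beta-R)s+(Rs-Bs)$, and note that $\|Rs-Bs\|^2=RV\|s\|^2$. By (5.7),

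$$e^2\le C\,\frac{\|\beta\bar y-Bs\|^2}{\Lambda^2\|s\|^2}\le C\left[\eta+\Big(1-\frac b\beta\Big)+\frac V\Lambda\right].$$

Thus $\sum\theta_ke_k^2<\infty$. As $\varepsilon^2\le\theta e^2$, we conclude that $\varepsilon_k\to0$.

*(d) The scale is bounded.* By (4.7) and (5.7), $\phi_{k+1}\le(1-c)\phi_k$. The numbers $M_k=\Lambda_k^{1/2}\|g_k\|_{H_k}$ agree with $\phi_k^{1/2}$ up to constant factors. Hence, for some $\lambda<1$,

$$M_k\le C\lambda^{k-i}M_i,\qquad k\ge i\ge k_0. \tag{5.8}$$

Lemma 4.2 gives $r_k\le(1+\varepsilon_k)M_{k+1}/M_k$.

If $\tau_k=1/\beta_k$, then $\Lambda_{k+1}\le C$, because $\beta_k\ge c\Lambda_k$ by (5.7). Otherwise

$$\Lambda_{k+1}\le(1+\eta_k)^2(1+\varepsilon_k)^{p+1}\Lambda_kM_{k+1}/M_k.$$

From some index $k_1$ on, $(1+\eta_k)^2(1+\varepsilon_k)^{p+1}\le1/\lambda$. Multiply these inequalities back to the last occurrence of the first case, or to $k_1$ if there is none. Then (5.8) shows that $\Lambda_k$ is bounded.

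*(e) The safeguards become inactive.* Now $\beta_k$ is bounded and $\varepsilon_k\to0$. By (4.2), eventually $\varepsilon_k=e_k$ and $\theta_k=1$. Thus $e_k\to0$, and

$$-\alpha g=Bs=\beta s+o(\|s\|). \tag{5.9}$$

We have $y=s+o(\|s\|)$ and $f_+-f=g^Ts+(\tfrac12+o(1))\|s\|^2$. The Wolfe conditions therefore give

$$1-c_2-o(1)\le\alpha/\beta\le2(1-c_1)+o(1).$$

Since $g_+=(1-\alpha/\beta)g+o(\|g\|)$, it follows that $\limsup r_k\le\max\{c_2,1-2c_1\}<1$. So, for some $r_0<1$ and all large $k$, we have $(1+\varepsilon_k)^pr_k\le r_0$ and $\tau_k\le1$.

The partial products of the $\tau_k$ stay away from zero, because $\Lambda_k\ge1$ and $\sum\eta_k<\infty$. Hence $\tau_k\to1$. This forces $\tau_k=1/\beta_k$ for large $k$, and $\beta_k\to1$, which proves (5.2).

For $d=-Hg$, relation (5.9) now reads $g=-d+o(\|d\|)$. This is the condition of Dennis and Moré (1977). It gives

$$f(x+d)-f(x)=(\tfrac12+o(1))\,g^Td,\qquad \nabla f(x+d)=o(\|g\|).$$

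The unit step is therefore admissible for large $k$. If it is taken, then $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$. ∎

In particular, Algorithm 4.1 is superlinear on $x^2/2$. Theorem 3.1 therefore shows that its factor $\tau$ cannot be replaced by any invariant, dimension-independent choice of $z$ in (1.4). Proposition 2.3 shows that scaling alone, with $z$ a multiple of $y$, is not sufficient either.

Theorem 3.1 does not decide what happens in a fixed small dimension, for functions with bounded level sets, or for rank-two formulae that violate (2.6). The safeguards of Algorithm 4.1 are conservative, and we make no claim about its numerical efficiency.
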